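# An Elementary Solution to the 3D CSC Dubins Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baez, Navkar and Becker computed the arc–line–arc (CSC) paths between two oriented points in space from a polynomial of degree twelve, which they extracted from a $12\times12$ determinant. We give a solution that can be checked by hand. The two arcs have the same radius, and each is shorter than a full turn. For a non-singular goal, meaning that the start and goal tangent lines are skew, the problem reduces to asking whether two lines in a plane meet on the unit circle. The result is a one-line polynomial of degree ten in the length of the straight component. We deduce that a non-singular goal has at most seven paths, and we exhibit open sets of goals with exactly seven and exactly two. All singular goals are solved in closed form.

## I. Introduction and Related Work

Dubins showed that a shortest planar path of bounded curvature between two oriented points needs at most three pieces, each a tightest circular arc (C) or a straight segment (S) [1]. In the plane, the CSC candidates come from common tangents of circles. In space the plane of each arc is also unknown, and even listing the CSC paths takes work.

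Hota and Ghose [2] find such paths numerically. Xu, Baryshnikov and Sung [3] reduce the numerical search to two unknowns. Baez, Navkar and Becker [4] give an analytic solution by treating the path as a five-joint manipulator and applying Raghavan–Roth elimination [5]. They form fourteen equations, eliminate eight monomials, expand a $12\times12$ determinant and remove extraneous factors, which leaves a polynomial of degree twelve. Their experiments find between two and seven paths, and some singular cases are deferred.

The same curves are used in directional drilling. There Sawaryn [6] obtained a tenth-order implicit equation relating the end configurations, the two radii and the straight length. We therefore claim no novelty for keeping the straight length as the last unknown, or for the degree ten, although we have not compared the two equations term by term. Our starting point, the description of an arc by its tangent length, is also standard [2], [7]. Up to sign, the two tangent lengths are the unknowns of [3].

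This paper contributes a short and complete derivation. In the half-sum and half-difference of the bending angles, the equations can be solved one after another, with no resultant or computer algebra. The polynomial is compact enough to show that seven, the largest count observed in [4], is the true maximum for non-singular goals.

### A. Problem statement

Scale the turning radius to $1$. A *path* consists of an arc of angle $\psi_1\in[0,2\pi)$, a segment of length $d\ge0$ and an arc of angle $\psi_2\in[0,2\pi)$, joined with a continuous unit tangent. It leaves the origin in the direction $\mathbf u=[0,0,1]^\top$ and must reach the point $\mathbf x$ in the unit direction $\mathbf v$. Two paths are equal if their three components are equal.

The goal $(\mathbf x,\mathbf v)$ is *non-singular* if $\Delta=\mathbf u\cdot(\mathbf x\times\mathbf v)\neq0$. The general solution of [4] needs the same condition. Put

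$$p=\mathbf u\cdot\mathbf x,\qquad q=\mathbf v\cdot\mathbf x,\qquad k=1-\mathbf u\cdot\mathbf v .$$

As functions of $d$, define three scalars and three plane vectors:

$$N=\tfrac12(|\mathbf x|^2-d^2),\qquad T=kN+(d+p)(d+q),\qquad \ell=(2-k)d+p+q,$$

$$\mathbf w=\begin{bmatrix}N-k\\ q-p\end{bmatrix},\qquad 
\mathbf f=\begin{bmatrix}p+q\\ N+k-4\end{bmatrix},\qquad 
\mathbf g=\begin{bmatrix}-N-k\\ 2d+p+q\end{bmatrix}.$$

The characteristic polynomial is

$$\boxed{F(d)=T\Big(|\mathbf f|^2|\mathbf w|^2-4d^2(N-k)^2\Big)-4\ell^2|\mathbf w|^2 .}\tag{1}$$

**Theorem 1.** *For a non-singular goal, $F$ has degree ten. The straight length of every path is a root of $F$, and the number of paths with that length is at most the multiplicity of the root. Conversely, every root $d\ge0$ with $\mathbf w\ne0$ gives a path. All paths, including any with $\mathbf w=0$, are recovered from the roots by the explicit formulas of Section III-D.*

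**Theorem 2.** *A non-singular goal has at most seven paths. There is a nonempty open set of non-singular goals with exactly seven paths, and another with exactly two.*

Sections II and III prove Theorem 1. Section IV solves the singular goals, and Section V proves Theorem 2.

## II. Model

Consider an arc that starts in the direction $\mathbf u$ and bends through $\psi$ toward a unit vector $\mathbf n\perp\mathbf u$. It ends in the direction $\mathbf t=\cos\psi\,\mathbf u+\sin\psi\,\mathbf n$, and its chord is $\sin\psi\,\mathbf u+(1-\cos\psi)\mathbf n$. This has two consequences.

* If $\psi\ne\pi$, an arc of angle $\psi$ from the direction $\mathbf u$ to a given unit direction $\mathbf t$ exists exactly when $\mathbf u\cdot\mathbf t=\cos\psi$. It is unique, and its chord is $\tan(\psi/2)(\mathbf u+\mathbf t)$.
* If $\psi=\pi$ (a *half-turn*), then $\mathbf t=-\mathbf u$. The arc is determined by its chord, which can be any vector of length $2$ perpendicular to $\mathbf u$.

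Let $\mathbf t$ be the direction of a path between its two arcs. If neither arc is a half-turn, put $a=\tan(\psi_1/2)$, $b=\tan(\psi_2/2)$ and $L=a+b+d$. Adding the two chords and the segment, we see that paths with data $(\psi_1,d,\psi_2)$ correspond one-to-one to unit vectors $\mathbf t$ such that

$$\mathbf x=a\mathbf u+b\mathbf v+L\mathbf t,\tag{2}$$

$$(1+a^2)(1+\mathbf u\cdot\mathbf t)=2,\qquad(1+b^2)(1+\mathbf v\cdot\mathbf t)=2.\tag{3}$$

## III. Solution

Throughout this section $\Delta\neq0$, so $0<k<2$. Write $\mathbf e_\theta=[\cos\theta,\sin\theta]^\top$ and $\mathbf g^\perp=[-g_2,g_1]^\top$, and set

$$\sigma=\tfrac12(\psi_1+\psi_2),\qquad \tau=\tfrac12(\psi_1-\psi_2).$$

### A. Three scalar equations

**Lemma.** *A path with data $(\psi_1,d,\psi_2)$ exists if and only if*

$$\det[\mathbf w,\mathbf e_\tau]=0,\qquad \mathbf g\cdot\mathbf e_\sigma=\mathbf w\cdot\mathbf e_\tau,\qquad \mathbf f\cdot\mathbf e_\sigma=2d\cos\tau .\tag{4}$$

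*The path is then unique.*

*Proof.* Suppose first that neither angle is $\pi$. The vector $\mathbf x-a\mathbf u-b\mathbf v$ is nonzero because $\Delta\ne0$. So (2) has a unit solution $\mathbf t$ exactly when $|\mathbf x-a\mathbf u-b\mathbf v|^2=L^2$, and then $L\neq0$ and $\mathbf t$ is unique. In this condition $a^2$ and $b^2$ cancel, leaving

$$kab+(p+d)a+(q+d)b=N.\tag{5a}$$

By (2), $L(1+\mathbf u\cdot\mathbf t)=p+d+kb$. The first equation of (3) is therefore equivalent to $(1+a^2)(p+d+kb)=2L$. By (5a), we may replace $a(p+d+kb)$ by $N-(q+d)b$. Doing so, and treating the second equation of (3) symmetrically, gives

$$(N-2)a+(k-2)b+p-qab=d(1+ab),\tag{5b}$$

$$(k-2)a+(N-2)b+q-pab=d(1+ab).\tag{5c}$$

The combinations (5b)$-$(5c), $2\times$(5a) and (5b)$+$(5c) form the equivalent system

$$\begin{aligned}
(N-k)(a-b)-(q-p)(1+ab)&=0,\\
-(N+k)(1-ab)+(2d+p+q)(a+b)&=(N-k)(1+ab)+(q-p)(a-b),\\
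(p+q)(1-ab)+(N+k-4)(a+b)&=2d(1+ab).
\end{aligned}$$

Multiplication by $\cos\frac{\psi_1}2\cos\frac{\psi_2}2$ turns $(1-ab,\,a+b)$ into $\mathbf e_\sigma$ and $(1+ab,\,a-b)$ into $\mathbf e_\tau$. This gives (4).

It remains to check half-turns. For all angles, (4) is equivalent to (5) with the cosine denominators cleared. If $\psi_1=\pi\neq\psi_2$, only the coefficients of $a$ survive:

$$p+d+kb=0,\qquad N-(q+d)b=2,\qquad (p+d)b=k-2 .$$

Here $\mathbf t=-\mathbf u$, so the first chord must be $\mathbf y=\mathbf x-b\mathbf v+(d+b)\mathbf u$. The first equation says $\mathbf y\perp\mathbf u$. Given this, $|\mathbf y|^2=|\mathbf x-b\mathbf v|^2-(d+b)^2=2N-2(q+d)b$, so the second says $|\mathbf y|=2$. The third becomes $k(1+b^2)=2$, that is, $\mathbf v\cdot\mathbf t=\cos\psi_2$. These are exactly the conditions of Section II.

The case $\psi_2=\pi\ne\psi_1$ is symmetric. If both angles are $\pi$, then a path and the cleared form of (5a) each force $k=0$, so neither is possible. ∎

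### B. Eliminating $\tau$

The definitions give

$$|\mathbf g|^2=|\mathbf w|^2+4T,\qquad \mathbf f\cdot\mathbf g-2d(N-k)=-4\ell,\qquad 2(2-k)T=\ell^2+\Delta^2.\tag{6}$$

The last identity uses the Gram determinant $\Delta^2=k(2-k)|\mathbf x|^2-p^2-q^2+2(1-k)pq$. In particular, $T>0$ and $\mathbf g\neq0$ for every real $d$.

Pairs $(\psi_1,\psi_2)$ correspond one-to-one to pairs $(\mathbf e_\sigma,\mathbf e_\tau)$ taken up to a common sign, and this sign does not affect (4). If $\mathbf w\ne0$, we may therefore solve the first equation of (4) by $\mathbf e_\tau=\mathbf w/|\mathbf w|$. The other two become

$$\mathbf g\cdot\mathbf e_\sigma=|\mathbf w|,\qquad \mathbf f\cdot\mathbf e_\sigma=\lambda,\qquad\text{where }\lambda=\frac{2d(N-k)}{|\mathbf w|}.\tag{7}$$

### C. Eliminating $\sigma$

Since $T>0$, the first line in (7) meets the unit circle in two distinct points,

$$\mathbf e_\pm=\frac{|\mathbf w|\,\mathbf g\pm2\sqrt T\,\mathbf g^\perp}{|\mathbf g|^2}.\tag{8}$$

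Put $\rho_\pm=\mathbf f\cdot\mathbf e_\pm-\lambda$. By the Lemma, the paths of straight length $d$ correspond one-to-one to the signs for which $\rho_\pm=0$. Using $(\mathbf f\cdot\mathbf g^\perp)^2=|\mathbf f|^2|\mathbf g|^2-(\mathbf f\cdot\mathbf g)^2$ and the first identity of (6), we get

$$\begin{aligned}
|\mathbf g|^4\rho_+\rho_-&=\big(|\mathbf w|\,\mathbf f\cdot\mathbf g-\lambda|\mathbf g|^2\big)^2-4T\big(|\mathbf f|^2|\mathbf g|^2-(\mathbf f\cdot\mathbf g)^2\big)\\
&=|\mathbf g|^2\Big[(\mathbf f\cdot\mathbf g-\lambda|\mathbf w|)^2-4T(|\mathbf f|^2-\lambda^2)\Big].
\end{aligned}$$

By the second identity of (6), the first term in the bracket is $16\ell^2$. Hence

$$F=-\tfrac14|\mathbf w|^2|\mathbf g|^2\rho_+\rho_- .\tag{9}$$

So a length $d\ge0$ with $\mathbf w\neq0$ belongs to a path exactly when $F(d)=0$. It belongs to at most two paths. If it belongs to two, both smooth functions $\rho_\pm$ vanish at $d$, so $d$ is a multiple root.

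Now suppose $\mathbf w=0$, that is, $p=q$ and $d^2=|\mathbf x|^2-2k$. Then $(N-k)^2$ divides $F$, so $d$ is a multiple root. After a choice of the common sign, (4) reads

$$\mathbf e_\sigma=\mathbf g^\perp/|\mathbf g|,\qquad 2d\cos\tau=\mathbf f\cdot\mathbf e_\sigma.\tag{10}$$

For $d>0$ this has at most two solutions. For $d=0$ it has none, because then $\mathbf f\cdot\mathbf g^\perp=4\big(k(2-k)-p^2\big)=2\Delta^2/k\ne0$.

Finally, the leading term of (1) is $(2-k)d^{10}/32$, so $F$ has degree ten.

### D. Solving for the path

For each root $d\geq0$ of $F$, carry out three steps.

1. If $\mathbf w\ne0$, take $\mathbf e_\tau=\mathbf w/|\mathbf w|$, and take for $\mathbf e_\sigma$ each point (8) with $\rho_\pm=0$. If $\mathbf w=0$, take the solutions of (10).
2. Set $\psi_1=\sigma+\tau$ and $\psi_2=\sigma-\tau$ modulo $2\pi$.
3. Read $\mathbf t$ from (2). The chords are $a(\mathbf u+\mathbf t)$ and $b(\mathbf t+\mathbf v)$. If the first or second arc is a half-turn, use $\mathbf t=-\mathbf u$ or $\mathbf t=-\mathbf v$ respectively, and obtain that arc's chord by subtracting the other chord from $\mathbf x-d\mathbf t$.

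This lists every path and nothing else, which proves Theorem 1. ∎

The orientation angles of [4] can be read from the chords. The angle $\phi_1$ is the azimuth of the first chord, and $\phi_2$ is the azimuth of the second chord in the frame $R_z(\phi_1)R_y(\psi_1)$.

## IV. Special Cases

If $\Delta=0$, then $\mathbf u,\mathbf v,\mathbf x$ span a line or a plane. Section II applies in both cases.

### A. Collinear configurations

Let $\mathbf x=p\mathbf u$ and $\mathbf v=\pm\mathbf u$.

If $\mathbf t=\pm\mathbf u$, each arc is trivial or a half-turn. A single half-turn would end off the axis, so $\mathbf v=\mathbf u$. The path is then either straight, with $d=p\ge0$, or has two half-turns with opposite chords and $d=-p\geq0$.

If $\mathbf t\ne\pm\mathbf u$, then (2) forces $L=0$, and (2)–(3) reduce as follows.

* For $\mathbf v=\mathbf u$ we get $a+b=p$ and $a^2=b^2$. Either $p<0$, $a=b=p/2$ and $d=-p$, or $p=d=0$ and $b=-a$, which is a full circle cut into two arcs.
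* For $\mathbf v=-\mathbf u$ we get $a-b=p$ and $ab=\pm1$. So $d=\sqrt{p^2\pm4}$ whenever this is real, with $a=(p-d)/2$ and $b=-(p+d)/2$.

Every solution can be rotated about the axis. Thus there is exactly one path if $\mathbf v=\mathbf u$ and $p>0$, and there are infinitely many otherwise.

### B. Coplanar configurations

Let $\mathbf u,\mathbf v,\mathbf x$ span a plane $\Pi$, and let $J$ be a quarter-turn of $\Pi$. The paths inside $\Pi$ are the classical ones. For turning directions $\epsilon_1,\epsilon_2\in\{\pm1\}$, the vector between the two centers is $\mathbf c=\mathbf x+\epsilon_2J\mathbf v-\epsilon_1J\mathbf u$. The components join exactly when

$$\mathbf c=d\,\mathbf t+(\epsilon_2-\epsilon_1)J\mathbf t .$$

Hence $d=\sqrt{|\mathbf c|^2-(\epsilon_2-\epsilon_1)^2}$ whenever this is real, and $\mathbf t=\big(d\mathbf c-(\epsilon_2-\epsilon_1)J\mathbf c\big)/|\mathbf c|^2$. The one exception is $\mathbf c=0$ with $\epsilon_1=\epsilon_2$. There the two circles coincide, $d=0$, and $\mathbf t$ is any unit vector of $\Pi$.

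To find the paths that leave $\Pi$, we sort by the number of half-turns.

* **None.** Leaving $\Pi$ requires $\mathbf t\notin\Pi$, so $L=0$. Then $\mathbf x=a\mathbf u+b\mathbf v$, so $\mathbf u,\mathbf v$ are a basis of $\Pi$, and this determines $a$, $b$ and $d=-a-b$. If $d\ge0$, each unit solution $\mathbf t$ of the linear equations (3) gives a path. There are at most two.
* **One.** Both $\mathbf t$ and the other chord lie in $\Pi$. So does the remaining chord, and the path stays in $\Pi$.
* **Two.** This requires $\mathbf v=\mathbf u$ and $d=-p\ge0$. The chords are any two vectors of length $2$, perpendicular to $\mathbf u$, with sum $\mathbf x-p\mathbf u\neq0$. There are at most two choices.

Such paths do occur, in addition to the four planar solution sets listed in [4]. For $\mathbf x=[0,-1,-1]^\top$ and $\mathbf v=[0,1,0]^\top$, take $a=b=-1$, $d=2$ and $\mathbf t=[\pm1,0,0]^\top$.

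## V. Results

### A. A region with seven solutions

Take $\mathbf v=[0,1,0]^\top$ and $\mathbf x=[\tfrac12,-1,-1]^\top$. Then $\Delta=\frac12$, $k=1$ and $p=q=-1$, so

$$N=\tfrac98-\tfrac12d^2,\qquad \ell=d-2,\qquad T=\tfrac12\big((d-2)^2+\tfrac14\big).$$

Substituting in (1) gives

$$32F=(d^2-\tfrac14)^2\,(d-\tfrac32)(d-\tfrac52)\,(d^4-8d^2+2d-\tfrac1{16}).$$

Now take any sufficiently close goal with $p\ne q$. These goals form a nonempty open set, and for them $\mathbf w$ never vanishes. Let $d_*=\sqrt{|\mathbf x|^2-2k}$, which is close to $\frac12$. At $d_*$ we have $N=k$, so

$$F(d_*)=(p-q)^2\big(T|\mathbf f|^2-4\ell^2\big).$$

The second factor is close to $\frac54\cdot8-9=1$, so $F(d_*)>0$. The other signs below are read from the factorization and persist by continuity.

| $d$ | $0$ | $1/8$ | $1/4$ | $d_*$ | $1$ | $2$ | $13/5$ | $3$ |
|---|---|---|---|---|---|---|---|---|
| sign of $F$ | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ |

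So $F$ has at least seven distinct positive roots, and Theorem 1 gives seven paths. Section V-C shows that there are no more.

### B. A region with two solutions

For $\mathbf v=[0,1,0]^\top$ and $\mathbf x=[1,0,0]^\top$ we have $\Delta=k=1$ and $p=q=0$, so

$$32F=(d^2+1)^2(d^6-5d^4-13d^2+25).$$

The last factor is a cubic in $d^2$ that is positive at $d^2=0$ and negative at $d^2=2$. It therefore has one negative and two positive roots. So $F$ has two simple positive roots, two simple negative roots and six non-real roots.

This pattern persists for nearby goals. So does the inequality $|\mathbf x|^2<2k$, which ensures $\mathbf w\neq0$. By Theorem 1, all these goals have exactly two paths.

### C. Seven is the maximum

Let $\Delta\ne0$. The vectors $\mathbf f$ and $\mathbf w$ are even in $d$. Substituting the last identity of (6) into (1) therefore gives

$$F=TU+4\Delta^2|\mathbf w|^2$$

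with $U$ an even polynomial. The odd part of $T$ is $(p+q)d$. We count roots with multiplicity.

If $p+q=0$, then $F$ is even. It has at most five positive roots, and at most four if $F(0)=0$. At most two paths have $d=0$, so there are at most six paths.

If $p+q\neq0$, we use the classical argument behind the Routh–Hurwitz criterion [8]. The polynomial $H(d)=F(d)\,T(-d)$ has degree twelve and the same real roots as $F$. Its odd part is

$$-4\Delta^2(p+q)\,d\,\big[(N-k)^2+(q-p)^2\big].$$

If some path has $d=0$, then $\mathbf w(0)\neq0$ by Section III-C, so $H'(0)\neq0$. Adding a small constant of suitable sign to $H$ then moves this simple root to the positive axis. By Theorem 1 and continuity of roots, we can thus always choose a small real $\eta$ and a small $\varepsilon>0$ so that

$$\tilde H(d)=H(d)+\eta-\varepsilon(p+q)d$$

is nonzero at $0$, and its number $m$ of roots with positive real part is at least the number of paths.

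At $d=is$ with $s$ real, $N=\frac12(|\mathbf x|^2+s^2)$ is real. Hence

$$\operatorname{Im}\tilde H(is)=-(p+q)\,s\,\Big(4\Delta^2\big[(N-k)^2+(q-p)^2\big]+\varepsilon\Big),$$

which vanishes only at $s=0$. So $\tilde H$ has no root on the imaginary axis, and $\tilde H(is)$ stays in one half-plane for $s<0$ and in one half-plane for $s>0$. As $s$ runs over the real line, its argument changes by at most $2\pi$ in absolute value.

Each root in the left half-plane contributes $\pi$ to this change, and each root in the right half-plane contributes $-\pi$. Therefore $|12-2m|\le2$, and $m\le7$. This completes the proof of Theorem 2. ∎

## VI. Discussion

### A. Choice of suppressed variable

In the formulation of [4], keeping $d$ as the last unknown produces dependent columns, so an orientation angle is kept instead. Here the orientation angles never enter the equations. Fixing $d$ is what makes $a^2$ and $b^2$ cancel in (5a), and that equation then lowers the other two from cubic to bilinear.

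### B. Choice of angles

The difference of (5b) and (5c) involves $\tau$ but not $\sigma$, so the system (4) is triangular. What remains of the elimination is the product (9). Both of its factors $\rho_\pm$ are real because $T>0$. This is why a nonnegative root with $\mathbf w\neq0$ is never extraneous.

## VII. Conclusions

For a non-singular goal, all CSC paths come from the roots of the polynomial (1). Their number varies with the goal, is at most seven, and equals seven on an open set. Singular goals need only linear and quadratic equations. The experiments of [4] also suggest that every non-singular goal has at least two paths. We have not proved that lower bound, and (1) may be a convenient starting point for it.
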